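# A barrier to asymptotic preserving schemes for Fokker-Planck equations of structured neural networks with steep inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Hu and Zhou proposed two asymptotic preserving schemes for integrate-and-fire networks with Hebbian learning, in which a small parameter $\varepsilon$ is the ratio of the voltage and learning time scales. We study how far this property extends, for inhibitory networks with weak recurrent coupling and quasi-steady initial data. For continuous inputs we construct solutions that converge, along subsequences, to solutions of the limit model. At a step in the input, however, the firing rate can overshoot in a thin layer, and the learning rule then holds the weights back. For small noise $a$, we give a step input on which both schemes have $L^1$ error $2-O(a^{1/4}\log^2a)$, out of a possible $2$, when first $\varepsilon$ and then the mesh size tend to zero. For every noise level, we prove that no scheme which reads the input at grid points converges uniformly over $\varepsilon$ and over smooth monotone inputs with a suitable fixed range.

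## 1 Introduction

A neuron adjusts its voltage within milliseconds, while its synapses change far more slowly. Models of learning often exploit this separation by keeping the voltages at equilibrium, and efficient numerical methods are built on the same idea.

Perthame, Salort and Wainrib [1] combined the noisy leaky integrate-and-fire model with a Hebbian rule. On the learning time scale, the density $p(v,w,t)$ of neurons with voltage $v<V_F$ and synaptic weight $w$ solves

$$
\partial_tp+\partial_w[(K\overline NN-w)p]=\frac1\varepsilon\Big\{a\partial_v^2p-\partial_v[(-v+I(w)+w\sigma(\overline N))p]+N\delta(v-V_R)\Big\},\tag{1.1}
$$

with $p(V_F,w,t)=0$, firing rate $N=-a\partial_vp(V_F,w,t)$ and total rate $\overline N=\int N\,dw$. The function $I$ is the signal to be learned. The stationary theory in [1] allows any bounded $I$.

Formally, as $\varepsilon\to0$, the voltages become quasi-steady and the weight distribution $H=\int p\,dv$ solves

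$$
\partial_tH+\partial_w[(K\overline NrH-w)H]=0,\qquad \overline N=\int rH\,dw,\tag{1.2}
$$

where $r$ is the stationary firing rate under the current $I(w)+w\sigma(\overline N)$.

He, Hu and Zhou [2] designed a semi-implicit ($v$-SI) and a fully implicit ($v$-FI) scheme for (1.1). Both conserve mass and preserve positivity under a CFL condition independent of $\varepsilon$. Both are asymptotic preserving (AP), in the sense that they formally reduce to discretizations of (1.2). Zhang, Wang and Zhou [3] later gave an AP spectral method. One would like to conclude that such methods approximate (1.1) for general inputs on meshes independent of $\varepsilon$.

We show that this conclusion is false. Throughout, the weights are negative, the initial voltages are quasi-steady, and

$$
K\equiv-g<0,\qquad \|\sigma\|_\infty\le\kappa,\qquad \operatorname{Lip}\sigma\le\kappa,\tag{1.3}
$$

with $\kappa$ small. This includes the response $\sigma=\kappa\overline N/(1+\overline N)$ considered in [2]. In this setting we prove the following.

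- For continuous inputs the quasi-steady approximation holds, with a rate, for the solutions that we construct (Theorem 1).
- If the input steps from $V_F$ up to $V_F+\Delta I$, the mass that passes the step per unit time is $O(a^{1/4}\log^2a)$ as $a\to0$, uniformly in $\varepsilon$. No entropy condition is needed (Theorem 2).
- For suitable data with $\Delta I$ or $g$ small, both schemes of [2] carry essentially all the mass past this step by time $1/4$. Their error is then almost the largest possible (Theorem 3).
- For all $a$, $g$ and $V_R<V_F$, any scheme that reads the input at grid points has an error bounded away from zero, on some smooth monotone input with a fixed range, whenever $\varepsilon\le c\,\Delta w^2$ (Theorem 4 and Corollary 1).

These results do not contradict the formal consistency shown in [2], or its experiments with fixed smooth inputs.

There are two main ingredients. First, a population whose input has just increased can briefly fire above its new stationary rate. Second, neurons with rate $\nu$ move towards $w=0$ with flux $(|w|-g\overline N\nu H)H$, which never exceeds $w^2/(4g\overline N\nu)$. A layer of width $O(\varepsilon)$ in which $\nu$ overshoots therefore restricts the whole flow. The difficulty is that neurons can be pushed back and cross the step repeatedly, so their input history is not known in advance.

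Transient overshoot is familiar in neuroscience [4, 5]. It is also known that conservation laws with discontinuous flux admit many interface conditions [6, 7], including point constraints on the flux [8]. Here the voltage dynamics generate such a constraint, and we know of no earlier result of this kind for (1.1). A slow learning limit for the elapsed time model is studied in [9]. The oscillations caused by a lagged firing rate under strong inhibition [10] are a different effect, since ours occurs even for $\sigma\equiv0$.

Section 2 fixes the notion of solution and recalls the schemes. Section 3 establishes the properties of the model that we need, and Section 4 proves the lower bounds.

## 2 The Model and the Schemes

We first rescale the variables, then follow the neurons along their weight trajectories, and finally describe the discretization.

### 2.1 Rescaling and quasi-steady states

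Set

$$
x=-w,\quad y=\frac{V_F-v}{\sqrt a},\quad s=\frac t\varepsilon,\quad D=\frac{V_F-V_R}{\sqrt a},\quad J(x)=\frac{I(-x)-V_F}{\sqrt a}.
$$

A cohort of neurons that receives the rescaled current $\beta(s)$ has a voltage density $\rho$ on $y>0$ and a rate $\nu$ satisfying

$$
\rho_s=\rho_{yy}+((y+\beta)\rho)_y+\nu\delta_D,\qquad \rho(0,s)=0,\qquad \nu(s)=\rho_y(0,s).\tag{2.1}
$$

For constant $\beta$, the stationary density and rate are

$$
Q_\beta(y)=r(\beta)\int_0^{\min(y,D)}e^{[(z+\beta)^2-(y+\beta)^2]/2}dz,\qquad
\frac1{r(\beta)}=\int_0^D\!\!\int_0^\infty e^{-u(z+\beta)-u^2/2}du\,dz.\tag{2.2}
$$

Thus $r$ is increasing. For $z\ge0$, the Mills ratio $\int_0^\infty e^{-uz-u^2/2}du$ lies between $1/(1+z)$ and $3/(1+z)$. Hence

$$
r(0)\ge\frac1{3\log(1+D)},\qquad r(\beta)\le\frac1{\log(1+D/(1+\beta))}\quad(\beta\ge0).\tag{2.3}
$$

A *history* is a bounded measurable function $\beta(s)$ that is constant near $-\infty$. Its density and rate are those of the solution of (2.1) that is stationary near $-\infty$.

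### 2.2 Solutions

The initial weight density $H_0$ is bounded, positive inside a compact interval of $x>0$, and zero outside it. Its quantile function $X_0:[0,1]\to(0,\infty)$ is continuous and strictly increasing. We use the usual Lagrangian mass coordinate $m\in[0,1]$, as in [11].

Given trajectories $X(m,t)$, extended by $X_0(m)$ for $t<0$, let $\rho_m$ and $\nu(m,t)$ be the density and the rate at time $s=t/\varepsilon$ of the history

$$
\beta_m(s)=J(X(m,\varepsilon s))-\frac{X(m,\varepsilon s)\,\sigma(\overline N(\varepsilon s))}{\sqrt a},\qquad \overline N(t)=\int_0^1\nu(m,t)\,dm.\tag{2.4}
$$

We take $\overline N$ constant for $t\le0$, so the initial datum is the quasi-steady state of $H_0$.

**Definition 1.** Fix a bound $W$ on the weights. A *solution* on $[0,T]$ is a Borel function $X:[0,1]\times[0,T]\to(0,W]$ that is nondecreasing in $m$, is absolutely continuous in $t$ for almost every $m$, starts from $X_0$, and satisfies almost everywhere

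$$
X_m>0,\qquad X_t=\frac b{X_m}-X,\qquad\text{where } b=g\overline N\nu.\tag{2.5}
$$

The weight distribution $H(\cdot,t)$ is the image of $dm$ under $X(\cdot,t)$. For almost every $t$ it has the density $1/X_m$ at $x=X(m,t)$. At other times, $L^1$ norms mean total variation norms. We write

$$
F(x,t)=|\{m:X(m,t)\le x\}|.
$$

Differentiating $\int\phi(y,X(m,t),t)\rho_m\,dy$ in $t$ and integrating in $m$ shows that $p=a^{-1/2}H\rho_m$ and $N=H\nu$ solve (1.1) in distributions. For smooth solutions, Definition 1 is the method of characteristics. It imposes no entropy condition.

Any sufficiently large $W$ may be used; see Theorem 1. The phrase "$\kappa$ small" means that $\kappa$ is below a positive threshold depending on $a,g,V_R,V_F,H_0,W$ and the range of $J$. The threshold never depends on $\varepsilon$, the mesh or the steepness of $J$.

### 2.3 The $v$-SI and $v$-FI schemes

As in the experiments of [2], the grid covers $-0.1\le x\le1.1$. We number its points $x_j$ in increasing order and put $\lambda=\Delta t/\Delta w$. Define

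$$
N_j^n=\frac{a\,p^n_{n_v-1,j}}{\Delta v},\quad \overline N^n=\Delta w\sum_jN_j^n,\quad H_j^n=\Delta v\sum_ip_{i,j}^n,\quad U_j=x_j-g\overline N^nN_j^n.
$$

The learning step is $p^*_{i,j}=p^n_{i,j}+\lambda(\Phi_{i,j+1/2}-\Phi_{i,j-1/2})$, with zero flux at both ends and

$$
\Phi_{i,j+1/2}=\begin{cases}\min\{U_jp^n_{i,j},\,U_{j+1}p^n_{i,j+1}\},&p^n_{i,j+1}\le p^n_{i,j},\\ \max\{U_jp^n_{i,j},\,U_{j+1}p^n_{i,j+1}\},&\text{otherwise.}\end{cases}\tag{2.6}
$$

The voltage step is

$$
\Big(\varepsilon\boldsymbol I+\frac{a\Delta t}{\Delta v^2}\boldsymbol M(\beta_j)\Big)\boldsymbol p^{n+1}_{:,j}=\varepsilon\boldsymbol p^*_{:,j},\qquad \beta_j=J(x_j)-\frac{x_j\sigma(\overline N^\alpha)}{\sqrt a}.\tag{2.7}
$$

Here $\alpha=n$ for the $v$-SI scheme. For the $v$-FI scheme $\alpha=n+1$, and any solution of the nonlinear system is allowed.

We use three facts from [2, Section 3]. Step (2.7) conserves the mass of each column. It preserves positivity. The kernel of $\boldsymbol M(\beta)$ is spanned by a positive vector $\boldsymbol q(\beta)$, which we normalize to mass one.

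Setting the voltage fluxes of [2] to zero gives the rate $r_\Delta$ of this vector:

$$
\frac1{r_\Delta(\beta)}=\frac{\Delta v^2}a\sum_{i=0}^{n_v-1}\ \sum_{l=\max(i,i_R)}^{n_v-1}\frac{M_i}{M_{l+1/2}},\qquad M_i=e^{-(y_i+\beta)^2/2}.
$$

In this formula $v_{i_R}=V_R$, and $M_{l+1/2}$ is the harmonic mean of $M_l$ and $M_{l+1}$, except that $M_{n_v-1/2}=M_{n_v-1}$. The sum and its derivative in $\beta$ are Riemann sums for $1/r$ and its derivative. Therefore

$$
r_\Delta\to r\quad\text{in }C^1_{\rm loc}\quad\text{as }\Delta v\to0,\ V_{\min}\to-\infty.\tag{2.8}
$$

The schemes start from the discrete quasi-steady state whose marginal $H_j^0$ consists of the cell averages of $H_0$.

## 3 The Properties of the Model

Sections 3.1 and 3.2 concern a single cohort. Sections 3.3 and 3.4 construct solutions of the network model and justify (1.2) for continuous inputs.

### 3.1 Fading memory

We use Harris' method. A Doeblin argument for a related integrate-and-fire model appears in [12].

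**Lemma 1.** *Given $D$ and $L$, there are positive constants $\nu_*,\nu^*,C,\gamma$ with the following properties. Every history with $|\beta|\le L$ has a continuous rate with values in $[\nu_*,\nu^*]$. Any two such histories satisfy*

$$
|\nu-\tilde\nu|(s)+\|\rho-\tilde\rho\|_{L^1}(s)\le\int_0^\infty k(u)\,|\beta-\tilde\beta|(s-u)\,du,\qquad k(u)=Cu^{-1/2}e^{-\gamma u}.\tag{3.1}
$$

*Proof:* Write $\|f\|_*=\int(1+y)|f|\,dy$ and $\|f\|=\|f\|_\infty+\|f\|_*$.

*Short times.* Let $S(u)$ be the Dirichlet semigroup of $\partial_y^2+\partial_y(y\,\cdot)$. Its kernel is $G_u(y-ze^{-u})-G_u(y+ze^{-u})$, where $G_u$ is the centered Gaussian of variance $1-e^{-2u}$. Put $\Gamma(u,\cdot)=\partial_yS(u)\delta_D$. For $u\le1$, this formula gives

$$
\|S(u)f\|+\sqrt u\,\|\partial_yS(u)f\|\le C\|f\|,
$$

$$
|\Gamma(u,0)|+\sqrt u\,\|\Gamma(u)\|_*+u\|\Gamma(u)\|_\infty+\sup_y\int_0^1|\Gamma(u',y)|\,du'\le C.
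$$

We write (2.1) with datum $f$ as

$$
\rho(s)=S(s)f+\int_0^sS(s-u)[\beta\rho_y+\nu\delta_D](u)\,du.
$$

Differentiation in $y$ gives a fixed point problem for $(\rho_y,\nu)$. Let $n_1$ and $n_2$ be the suprema of $\sqrt s\|\rho_y\|$ and $\sqrt s|\nu|$ on $(0,s_1]$. The corresponding quantities for the image are at most

$$
C(\|f\|+\sqrt{s_1}\,n_1+n_2)\quad\text{and}\quad C(\|f\|+\sqrt{s_1}(n_1+n_2)).
$$

For small $s_1$, the map is a contraction in the norm $n_1+2Cn_2$. We obtain a solution operator with

$$
\|P(s,s')f\|+\sqrt{s-s'}\,\|\partial_yP(s,s')f\|\le C\|f\|,\qquad0<s-s'\le1.\tag{3.2}
$$

Expansion in the number of resets identifies $P$ with the transition operator of the diffusion $dY=-(Y+\beta)ds+\sqrt2\,d\mathcal B$, reset from $0$ to $D$. In particular, $P$ is positive and contracts $L^1$.

*Long times.* Take a smooth $V\ge0$ that vanishes on $[0,D]$ and equals $y$ for large $y$. Resets do not change $V$, and $V''-(y+\beta)V'\le C-V$. Moreover, for every $R$,

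$$
P(s+2,s)\delta_y\ge c_R\mathbf 1_{[D/4,D]}\qquad(0<y\le R).\tag{3.3}
$$

Indeed, the transition density of the killed diffusion over times in $[1,2]$ is bounded below on compact subsets of $(0,\infty)^2$, uniformly for $|\beta|\le L$, by Aronson's interior estimate [13]. If $y$ is small, comparison with the constant drift $L$ gives a reset within unit time with probability at least $1/2$, and we restart from $D$.

We now use [14, Theorem 1.3]. It concerns a Markov kernel with $PV\le\gamma_0V+C$, $\gamma_0<1$, that is minorized on a sufficiently large sublevel set of $V$. Such a kernel strictly contracts differences of probability measures in the total variation norm with weight $1+cV$. The number $c$ and the contraction factor depend only on the constants in these two conditions.

Applying this on successive time intervals, we find that $P(s,s')$ is uniformly bounded in $\|\cdot\|_*$ and decays exponentially on functions of mean zero. The inequality $\|\rho\|_\infty^2\le C\|\rho\|_*\|\rho_y\|_\infty$ and (3.2) give

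$$
\|\rho(s+1)\|\le\tfrac12\|\rho(s)\|+C\|\rho(s+1)\|_*,
$$

so the same conclusions hold in $\|\cdot\|$. In particular $\|\rho\|+\|\rho_y\|\le C$ for all histories, which gives $\nu^*$.

Since $\int\tilde\rho_y\,dy=0$, estimate (3.1) now follows from (3.2) and Duhamel's formula

$$
\rho(s)-\tilde\rho(s)=\int_{-\infty}^s(\beta-\tilde\beta)(s')\,P(s,s')\tilde\rho_y(s')\,ds'.\tag{3.4}
$$

Taking a translate of $\beta$ for $\tilde\beta$ proves that $\nu$ is continuous.

*Lower bound.* The bound on $\|\rho\|_*$ and (3.3) give $\rho(D/2,s)\ge c$. On $[0,D/2]$, the function $c'(e^{Ly}-1)$ is a subsolution. For small $c'$ it lies below $\rho$ at both ends and near $s=-\infty$. Hence $\nu\ge c'L$. $\square$

### 3.2 Overshoot of the firing rate

The first estimate allows the input to be switched on and off any number of times.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge2$, and let $\beta\ge0$ be a history with $\int_{-\infty}^s\beta\le1/8$. If $\beta=B$ on $(s-u,s)$, where $u\ge0$, then*

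$$
\nu(s)\ge c_0\,r(0)\,(1+B^2u).
$$

*Proof:* Write $r_0=r(0)$. On $[0,D]$ we have $Q_0'=r_0-yQ_0$ and $r_0ye^{-y^2/2}\le Q_0\le r_0y$. Beyond $D$, the function $Q_0$ decreases. It follows that $Q_0$ is unimodal and at most $r_0$, so $\|Q_0'\|_{L^1}\le2r_0$.

Formula (3.4) with $\tilde\beta=0$ gives $\|\rho(s')-Q_0\|_{L^1}\le r_0/4$ for all $s'\le s$. Therefore

$$
\int_1^2\rho(y,s')\,dy\ge r_0\big(e^{-1/2}-e^{-2}-\tfrac14\big)\ge r_0/5.
$$

On $[s'-1,s']$, and before a reset, $Y$ equals an Ornstein-Uhlenbeck process minus a deterministic function with values in $[0,1/8]$. That process, killed at $1/8$, has a positive continuous transition density. Hence $\rho(1,s')\ge2c_0r_0$ for all $s'\le s$, with an absolute constant $2c_0\le e^{-1/2}$.

Since $\beta\ge0$, the function $2c_0r_0y$ is a subsolution on $[0,1]$. Thus $\rho\ge2c_0r_0y$ there. During the last $u$ units of time, compare $\rho$ with

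$$
f(y,u')=c_0r_0\big[y+Bu'(1-e^{-By})\big],\qquad0\le u'\le u.
$$

We have $f_{u'}\le c_0r_0B=f_{yy}+Bf_y$ and $(yf)_y\ge0$. Also $f(1,u')\le2c_0r_0$, because $Bu\le1/8$. So $\rho\ge f$, and the slopes at $y=0$ give the claim. $\square$

Lemma 2 is useful when the noise is small. A weaker overshoot occurs at every noise level.

**Lemma 3.** *For every $D>0$ there are $\beta_0,s_0,\theta>0$ such that, for all small $\delta>0$, the history $\beta_0-\delta\mathbf 1_{s<0}$ satisfies $\nu(s_0)\ge r(\beta_0)+\theta\delta$.*

*Proof:* Fix a constant $\beta>0$. Let $\psi$ be the rate of the solution of (2.1) with initial datum $f=-\partial_\beta Q_\beta$. By (3.2), the history $\beta-\delta\mathbf 1_{s<0}$ has rate $r(\beta)+\delta\psi(s)+o(\delta)$ at each $s>0$. It suffices to show that $\psi$ is positive somewhere when $\beta$ is large.

Let $\tau_y$ be the hitting time of $0$ from $y$. For fixed $\zeta$ with $\operatorname{Re}\zeta>0$, set $\varphi(y)=\mathbb Ee^{-\zeta\beta\tau_y}$. Summing over resets gives the Laplace transform

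$$
\hat\psi(\beta\zeta)=\frac{\int f\varphi\,dy}{1-\varphi(D)}.
$$

The drift is at most $-\beta$, so the mean passage time from $y$ to $y'<y$ is at most $(y-y')/\beta$. Thus $\varphi$ is $|\zeta|$-Lipschitz. Rescaling time shows that $\beta\tau_y\to y$ in probability as $\beta\to\infty$. Hence $\varphi\to e^{-\zeta y}$ locally uniformly.

By (2.2), $\int Q_\beta\varphi=\Lambda_\varphi(\beta)/\Lambda_1(\beta)$, where

$$
\Lambda_\varphi(\beta)=\beta\int_0^\infty e^{-\beta u}\int_u^{D+u}\varphi(y)e^{-uy+u^2/2}\,dy\,du.
$$

Uniformly in $\beta$, the inner integral equals $\alpha_0+\alpha_1u+O(u^2)$, with

$$
\alpha_0=\int_0^D\varphi,\qquad\alpha_1=\varphi(D)-1-\int_0^Dy\varphi.
$$

Differentiating with $\varphi$ held fixed, we get $\Lambda_\varphi=\alpha_0+O(\beta^{-1})$ and $\Lambda_\varphi'=-\alpha_1\beta^{-2}+O(\beta^{-3})$. Consequently $\beta^2\int f\varphi=\alpha_1/D+\alpha_0/2+O(\beta^{-1})$, and

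$$
\beta^2\hat\psi(\beta\zeta)\longrightarrow\frac1D\Big(\frac D{2\zeta}\coth\frac{\zeta D}2-\frac1{\zeta^2}-1\Big).
$$

This limit is bounded near $0$ and has a pole at $2\pi i/D$. Choose $\zeta$ close to the pole. Then $|\hat\psi(\beta\zeta)|>|\hat\psi(\beta\operatorname{Re}\zeta)|$ for large $\beta$, which is impossible if $\psi\le0$. $\square$

### 3.3 Variational solutions

With $Z=e^tX$, equation (2.5) becomes $Z_tZ_m=e^{2t}b$. Let $b$ be a Borel function, continuous in $t$, with values in $[b_*,b^*]\subset(0,\infty)$. The Hopf-Lax type formula for this equation is

$$
Z(m,t)=\sup_\mu\Big\{X_0(\mu(0))+2\int_0^te^{t'}\sqrt{b(\mu(t'),t')\,\dot\mu(t')}\,dt'\Big\},\tag{3.5}
$$

where $\mu:[0,t]\to[0,m]$ is nondecreasing and may jump. We write $\mathcal S[b]=e^{-t}Z$.

A solution is *variational* if $X=\mathcal S[g\overline N\nu]$. We use the same term for (1.2), with $\nu$ replaced by $r(\beta)$. This is the usual way to select entropy solutions of a convex conservation law.

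The Cauchy-Schwarz inequality gives

$$
Z(m,t)\le\max X_0+\sqrt{2b^*m(e^{2t}-1)},\tag{3.6}
$$

$$
\|\mathcal S[b]-\mathcal S[\tilde b]\|_\infty^2\le C\int_0^1\sup_t|b-\tilde b|\,dm.\tag{3.7}
$$

**Lemma 4.** *The functions $\mathcal S[b]$ are equicontinuous, and uniformly $\frac12$-Hölder in $t$. If $b$ is continuous almost everywhere, then $X=\mathcal S[b]$ is absolutely continuous in $t$ for almost every $m$, and $X_m>0$ and $X_t=b/X_m-X$ almost everywhere.*

Sobolev regularity of this kind is known in any dimension [15]. We give a direct argument for our case.

*Proof:* Splitting paths at time $t-h$ gives

$$
\sup_{0\le\alpha\le m}\big\{Z(m-\alpha,t-h)+2\sqrt{\underline b\,\alpha h}\big\}\le Z(m,t)\le\sup_{0\le\alpha\le m}\big\{Z(m-\alpha,t-h)+2\sqrt{\overline b\,\alpha h}\big\},\tag{3.8}
$$

where $\underline b$ and $\overline b$ are the infimum and supremum of $e^{2t}b$ on $[m-\alpha,m]\times[t-h,t]$. Thus $Z$ is nondecreasing in both variables and $\frac12$-Hölder in $t$. Replacing $\mu$ by $\min(\mu,m-\alpha)$ bounds $Z(m,t)-Z(m-\alpha,t)$ by $C\sqrt\alpha$ plus the modulus of continuity of $X_0$. This proves the first claim.

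A function that is nondecreasing in each variable is differentiable almost everywhere [16]. At a point of differentiability, (3.8) gives $Z_mZ_t\ge b_*$. If $b$ is also continuous there, it gives $Z_mZ_t\ge e^{2t}b$.

At such a point, choose $\alpha_h$ that attains the right side of (3.8) within $h^2$. Then $\alpha_h\to0$, because $Z_m>0$, and

$$
Z_m\alpha_h+Z_th\le2\sqrt{e^{2t}b\,\alpha_hh}+o(\alpha_h+h).
$$

This forces $Z_mZ_t=e^{2t}b$.

It remains to prove absolute continuity. For almost every $t$, the image of $dm$ under $Z(\cdot,t)$ has a density $\mathcal H$, and

$$
\iint\mathcal H^2=\iint Z_m^{-1}\le b_*^{-1}\iint Z_t<\infty.
$$

The quantity $\mathcal M(m,t)=\sup_\alpha\alpha/(Z(m,t)-Z(m-\alpha,t))$ is at most the one-sided maximal function of $\mathcal H$ at $Z(m,t)$. The $L^2$ maximal inequality therefore gives $\iint\mathcal M\,dm\,dt\le C\iint\mathcal H^2$. By (3.8),

$$
Z(m,t+h)-Z(m,t)\le\sup_\alpha\big\{C\sqrt{\alpha h}-\alpha/\mathcal M\big\}\le C'h\,\mathcal M(m,t).
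$$

Divide by $h$, integrate over $[t_1,t_2]$ and let $h\to0$. The result is $Z(m,t_2)-Z(m,t_1)\le C'\int_{t_1}^{t_2}\mathcal M\,dt$ for almost every $m$. $\square$

### 3.4 Asymptotic behavior for continuous inputs

Take $L\ge\|J\|_\infty+1$ in Lemma 1, and assume from now on that

$$
W\ge\max X_0+\sqrt{2g}\,\nu^*,\qquad W\kappa\max(1,2\|k\|_{L^1})\le\sqrt a.\tag{3.9}
$$

Then $|\beta_m|\le L$. For given $X$, the relation (2.4) is a fixed point problem for $\overline N$ with contraction factor $1/2$. It therefore determines a unique $\overline N$, which is continuous.

**Theorem 1.** *Assume (1.3) and (3.9).*

*(i) If $J$ is bounded and has finitely many discontinuities, a variational solution exists for all $\varepsilon,T>0$.*

*(ii) If $J$ is continuous, with modulus of continuity $\omega$ on $[0,W]$, every variational solution satisfies*

$$
|\nu-r(\beta_m)|+\|\rho_m-Q_{\beta_m}\|_{L^1}\le C\big(\omega(\sqrt\varepsilon)+\sqrt\varepsilon\big)\tag{3.10}
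$$

*for all $m$ and $t\le T$. The constant depends on $J$ only through $L$. Along a subsequence of any sequence $\varepsilon\to0$, $X$ converges uniformly to a variational solution of (1.2).*

*Proof:* (i) Put $b_*=g\nu_*^2$ and $b^*=g(\nu^*)^2$. Let $\mathcal K$ consist of the functions $X\le W$ that start from $X_0$, have the modulus of continuity in Lemma 4, and satisfy

$$
Z(m,t)\ge Z(m-\alpha,t-h)+2\sqrt{b_*\alpha h}\qquad(0\le\alpha\le m,\ 0\le h\le t).
$$

This set is convex and compact. By (3.6) and (3.8), it is invariant under $X\mapsto\mathcal S[g\overline N\nu]$.

Every $X\in\mathcal K$ has $X_m>0$ almost everywhere. So almost every cohort spends zero time at the discontinuities of $J$. For these $m$, estimate (3.1) and bounded convergence show that $b$ is continuous at $(m,t)$ for every $t$.

If $X_n\to X$ in $\mathcal K$, then $J(X_n(m,\cdot))\to J(X(m,\cdot))$ in $L^3(0,T)$ for the same $m$. Since $k\in L^{3/2}$, estimate (3.1) and the contraction property give $\int\sup_t|b_n-b|\,dm\to0$. By (3.7), the map is continuous. Schauder's theorem and Lemma 4 now give a solution.

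(ii) Let $\Omega(h)$ be the supremum of $|\beta_m(t/\varepsilon)-\beta_m((t-h)/\varepsilon)|$ over $m$ and $t\le T$. Comparing each history with its translate gives $|\overline N(t)-\overline N(t-h)|\le\|k\|_{L^1}\Omega(h)$. By Lemma 4 and (3.9),

$$
\Omega(h)\le\omega(C\sqrt h)+C\sqrt h+\tfrac12\Omega(h).
$$

Comparing with a constant history bounds the left side of (3.10) by $\int k(u)\Omega(\varepsilon u)\,du$. Since $\omega(ch)\le(1+c)\omega(h)$, this proves (3.10).

The families $X$ and $\overline N$ are equicontinuous. Along a subsequence they converge uniformly, and by (3.10) so does $b$, with limit $g\overline Nr(\beta)$. We conclude by (3.7). $\square$

## 4 Lower Bounds

Section 4.1 shows that a step blocks the exact solution, and Section 4.2 shows that it does not block the schemes. Section 4.3 treats arbitrary schemes and arbitrary noise.

### 4.1 Blocking of the synaptic weights

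**Theorem 2.** *Let $D\ge2$, $B>0$ and $d=\varepsilon B^{-3/2}$. Let $H_0$ be supported in $x\ge x_0$, where $x_0\le1$. Suppose that $0\le J\le B$, with $J=0$ for $x\ge x_0$ and $J=B$ for $x\le x_0-d$. If $\kappa$ is small, then for every $\varepsilon>0$, every solution and every time $t$,*

$$
F(x_0-3d,t)\le C_0\,\frac{t\log^2(1+D)}{g\sqrt B},\tag{4.1}
$$

*where $C_0$ is an absolute constant.*

*Proof:* Write $r_0=r(0)$, and take $\kappa$ so small that $\|k\|_{L^1}W\kappa/\sqrt a\le c_0r_0/2$. By (3.1), replacing $\beta_m$ by $J(X)$ then changes the rate by at most $c_0r_0/2$.

Let $\Sigma=(x_0-3d,x_0)$. We stop following cohort $m$ at the first time $\tau(m)$ at which it has either spent a total time $\varepsilon/(8B)$ in $\Sigma$ or reached $x_0-3d$. Up to that time, Lemma 2 applies to the history $J(X)$.

In $\Sigma$ we have $X_t\ge-1$. A cohort with $X\le x_0-2d$ has therefore seen $J=B$ during the last $d/\varepsilon=B^{-3/2}$ units of fast time. For $t\le\tau(m)$ we obtain

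$$
\nu\ge\tfrac12c_0r_0,\qquad\text{and}\qquad\nu\ge c_0r_0\sqrt B\ \text{ if }X\le x_0-2d.\tag{4.2}
$$

Let $[0,t_*]$ be the maximal interval on which $\overline N\ge c_0r_0/4$. Put $b_0=gc_0^2r_0^2/8$. For $t\le t_*$, define

$$
E=\{(m,t'):t'\le\min(t,\tau(m)),\ X(m,t')\in\Sigma\}.
$$

*Cohorts that stay too long in $\Sigma$.* Every cohort starts to the right of $\Sigma$, so $\int_EX_t\le0$. Then (2.5) and (4.2) give $b_0\int_EX_m^{-1}\le|E|$. Monotonicity in $m$ gives $\int_EX_m\le3dt$. Hence

$$
|E|^2\le\int_EX_m\int_EX_m^{-1}\le\frac{3dt\,|E|}{b_0}.
$$

The cohorts stopped by the first rule thus have mass at most $8B|E|/\varepsilon\le24t/(b_0\sqrt B)$.

*Cohorts that cross $\Sigma$.* Let $E'=E\cap\{X<x_0-2d\}$. On this set,

$$
-X_t\le1-\frac b{X_m}\le\frac{X_m}{4b}\le\frac{X_m}{4b_0\sqrt B}.
$$

Each cohort stopped by the second rule advances a distance $d$ within $E'$. Since $\int_{E'}X_m\le d\,t$, these cohorts have mass at most $t/(4b_0\sqrt B)$.

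Together, $|\{\tau\le t\}|\le25t/(b_0\sqrt B)$ for $t\le t_*$. If $t_*<T$, then $\overline N(t_*)=c_0r_0/4$, and (4.2) forces $|\{\tau\le t_*\}|\ge1/2$. The bound with $50$ in place of $25$ therefore holds at all times. Finally, use (2.3). $\square$

### 4.2 Failure of the $v$-SI and $v$-FI schemes

Let $H_0$ have support $[0.9,1]$, and put $A=\|H_0\|_\infty\ge10$. The density may be smooth. Take $T=1/4$ and

$$
I(w)=V_F+\Delta I\cdot\mathbf 1_{w>-0.9},\qquad\Delta I>0.\tag{4.3}
$$

We assume

$$
g\bar r^2A\le\frac1{200},\quad\text{where }\ \bar r=\frac2{\log\big(1+\frac{V_F-V_R}{2\Delta I}\big)},\qquad2\sqrt a\le\min(\Delta I,V_F-V_R).\tag{4.4}
$$

The first condition does not involve $a$. It holds for any $g$ if the step is low enough, and for any step if $g$ is small enough.

Here $B=\Delta I/\sqrt a\ge2$, so (2.3) gives $r\le\bar r/2$ on $[-B-1,B+1]$. Let $\eta_a$ be the right side of (4.1) at $t=T$. With the other parameters fixed,

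$$
\eta_a=O(a^{1/4}\log^2a)\qquad(a\to0).
$$

**Theorem 3.** *Assume (4.3) and (4.4), and let $\kappa$ be small. Let $H^\varepsilon$ be the weight distribution of any solution. Let $H^\varepsilon_\Delta$ be the piecewise constant distribution computed by either scheme, with $\lambda\le1/2$. Then*

$$
\liminf_{\Delta\to0}\ \liminf_{\varepsilon\to0}\ \|H^\varepsilon_\Delta(T)-H^\varepsilon(T)\|_{L^1}\ge2-2\eta_a,
$$

*where $\Delta\to0$ means $\Delta v,\Delta w\to0$ and $V_{\min}\to-\infty$.*

*Proof:* By Theorem 2, $H^\varepsilon(T)$ has mass at most $\eta_a$ in $x\le0.88$ when $\varepsilon$ is small. It suffices to show that the numerical mass in $x\ge0.85$ tends to zero.

*The limit scheme.* Fix the mesh. Step (2.7) is an $\ell^1$ contraction, so all iterates up to time $T$ are bounded uniformly in $\varepsilon$. Pass to a subsequence along which they converge and every branch in (2.6) is fixed.

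In the limit, $\boldsymbol p^n_{:,j}=H_j^n\boldsymbol q(\beta_j)$, and (2.6) holds with either branch allowed at a tie. Thus

$$
H_j^{n+1}=H_j^n+\lambda(\Phi_{j+1/2}-\Phi_{j-1/2}),\qquad U_j=x_j-b_jH_j^n,
$$

where $\Phi_{j+1/2}=\Delta v\sum_i\Phi_{i,j+1/2}$ and $b_j=g\overline N^nr_\Delta(\beta_j)$.

Let $j_0$ be the last index with $x_j<0.9$. Suppose that $H^n\ge0$ and that the mesh is fine. Then (2.8) gives

$$
0\le b_j\le\bar b:=g\bar r^2,\qquad|b_{j+1}-b_j|\le C\kappa\Delta w\quad(j\ne j_0).
$$

Inspection of the two branches of (2.6) shows that

$$
\min(U_j,U_{j+1},0)H_j\le\Phi_{j+1/2}\le\max(U_j,U_{j+1},0)H_{j+1},\tag{4.5}
$$

$$
\Phi_{j+1/2}\ge\min(U_j,U_{j+1})H_{j+1}\qquad\text{if }U_j,U_{j+1}\ge0.\tag{4.6}
$$

*An upper barrier.* We claim that, for $n\Delta t\le T$,

$$
0\le H_j^n\le A_n\phi_j,\qquad A_n=A(1+3\Delta t)^n,\qquad\phi_j=1+\min(1,2^{j_0-j}).\tag{4.7}
$$

Note that $\bar bA_n\le1/90$. Assume (4.7) up to level $n$. Then $x_j-1/45\le U_j\le x_j$, and (4.5) gives $H^{n+1}\ge0$.

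Put $\xi=\sqrt{\Delta w}$. By (4.5), the sum $\sum_je^{-x_j/\xi}H_j$ grows by a factor of at most $1+1.1\lambda(e^\xi-1)$ per step. Hence

$$
\Delta w\sum_{x_j\le0.6}H_j^{n+1}\le\exp\frac{1.1T-0.3+o(1)}\xi=o(\Delta w).
$$

This proves (4.7) at level $n+1$ for $x_j\le0.6$.

For $x_j>0.6$, the three neighboring velocities exceed $1/2$. By (4.5) and (4.6),

$$
H_j^{n+1}\le H_j+\lambda(U^+H_{j+1}-U^-H_j),\qquad U^+=\max(U_j,U_{j+1}),\quad U^-=\min(U_{j-1},U_j).
$$

At the last cell we use the ghost value $H_{j+1}=0$. With the $b_l$ frozen, the right side is nondecreasing in each of $H_{j-1},H_j,H_{j+1}\in[0,2A_n]$. We may therefore evaluate it at $H=A_n\phi$.

Let $e_j=\phi_j-\phi_{j+1}$. Then $\phi_{j-1}-\phi_{j+1}\le3e_j$. The stencil contains the jump only when $j\in\{j_0,j_0+1\}$, and there $e_j\ge1/4$. For small $\kappa$ it follows that

$$
U^+-U^-\le3\Delta w+11\bar bA_ne_j.
$$

Consequently

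$$
U^+\phi_{j+1}-U^-\phi_j=(U^+-U^-)\phi_{j+1}-U^-e_j\le3\Delta w\,\phi_j+\Big(\frac{22}{90}-\frac12\Big)e_j\le3\Delta w\,\phi_j.
$$

This completes the induction.

*Transport past the step.* By (4.6) and (4.7), $\Phi_{j-1/2}\ge\frac34H_j$ for $x_j>0.8$. The weights $\psi_j=(e^{(x_j-0.8)/\xi}-1)_+$ satisfy $\psi_{j-1}\le e^{-\xi}\psi_j$. Thus $\sum_j\psi_jH_j$ is multiplied by at most $1-\frac34\lambda(1-e^{-\xi})$ per step. At time $T$,

$$
\Delta w\sum_{x_j\ge0.85}H_j\le\exp\frac{0.2-\frac34T-0.05+o(1)}\xi\longrightarrow0.\qquad\square
$$

In this example the schemes agree with the limit model on where the mass goes. By (3.6), every variational solution of (1.2) satisfies

$$
X(m,T)\le e^{-1/4}+\sqrt{2\bar b}<0.85.\tag{4.8}
$$

The error comes from the quasi-steady closure itself.

### 4.3 Arbitrary schemes and arbitrary noise

We now compare a steep ramp with a gentler one. Both fit between two neighboring grid points.

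**Theorem 4.** *Let $a,g>0$ and $V_R<V_F$ be arbitrary. There are numbers $J_-<J_+$, a smooth $H_0$, intervals $\mathcal X$ and $\mathcal Y$, and constants $T,c_1,e_0>0$ such that the following holds for small $\kappa$.*

*Let $[x_0-\ell,x_0]\subset\mathcal X$ and $\varepsilon\le c_1\ell^2$. Then there are two smooth nonincreasing inputs $J^1,J^2$, both equal to $J_+$ for $x\le x_0-\ell$ and to $J_-$ for $x\ge x_0$, whose variational solutions have the same initial datum and satisfy*

$$
F^2(x,T)-F^1(x,T)\ge e_0\qquad(x\in\mathcal Y).\tag{4.9}
$$

*In the setting of Section 4.2, if $\eta_a<1$, one can take $e_0=1-\eta_a$.*

*Proof:* In both cases $J^2$ is a ramp with slope at most $2(J_+-J_-)/\ell$. Its error in (3.10) is as small as we wish when $c_1$ is small.

In the setting of Section 4.2, take $J_-=0$, $J_+=B$, $\mathcal X=[0.88,0.9]$ and $\mathcal Y=[0.85,0.87]$. Let $J^1$ be a ramp as in Theorem 2, so that $F^1\le\eta_a$ on $\mathcal Y$. For $J^2$ we have $\nu\le\bar r$. Then (4.8) applies and gives $F^2=1$ on $\mathcal Y$.

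For general parameters, take $\beta_0,s_0,\theta$ from Lemma 3. For a small $\delta$, set

$$
J_+=\beta_0,\qquad J_-=\beta_0-\delta,\qquad T=\delta^2,\qquad\operatorname{supp}H_0=[1,1+\delta^4],
$$

$$
\mathcal X=[1-\delta^4,1],\qquad\mathcal Y=[1-3\delta^4,1-2\delta^4].
$$

Require $\|k\|_{L^1}W\kappa/\sqrt a\le\delta^2$. Write $r_\pm=r(J_\pm)$, $b_1=gr_-r_+$ and $q=T/(4b_1)$. The constants $c,C$ below do not depend on $\delta$ or $\varepsilon$. We choose $c_1$ after $\delta$.

By (3.8), $e^tX\ge1+2\sqrt{b_*mt}$. Hence only a mass $O(T)$ ever enters $x<1$. For both inputs, (3.1) then gives

$$
\overline N=r_-+O(\delta^2),\qquad b=b_1(1+O(\delta)).\tag{4.10}
$$

*The gentle ramp.* For small $c_1$, (3.10) gives $\nu\le r_++2\delta^2$, so $b\le b_1(1+C\delta^2)$. By (3.6),

$$
e^TX(m,T)\le1+\delta^4+2\sqrt{b_1mT}\,(1+C\delta^2).
$$

For $x\in\mathcal Y$ we have $e^Tx\ge1+T-4\delta^4$. Therefore

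$$
F^2(x,T)\ge q(1-C\delta^2).\tag{4.11}
$$

*The steep ramp.* Introduce the depth $z=(x_0-X)/\varepsilon$. Fix $\eta\in(0,s_0/4)$ with $\int_0^{12\eta}k\le\theta/4$. Let $J^1$ make its transition over $0\le z\le\eta$.

Let $\Sigma$ be the strip $0<z<s_0/2+3\eta$, and let $\Sigma'$ be the strip $s_0/2<z<s_0/2+\eta$. For small $c_1$, both lie in $1-2\delta^4<x<1$. Fix $x\in\mathcal Y$ and write $\mathcal L=F^1(x,T)$. We shall prove

$$
\mathcal L\le q(1-c\delta).\tag{4.12}
$$

We may assume that $\mathcal L\ge q(1-\delta)$.

Put $u=b/X_m$ and $d\mathfrak a=X_m\,dm\,dt$. A strip $S$ whose width in $x$ is $|S|$ satisfies $\mathfrak a(X\in S)\le|S|T$. Every cohort makes nonnegative net progress through $S$, and those counted in $\mathcal L$ cross it completely. Since $-X_t\le1-u$, we have for $S=\Sigma$ and $S=\Sigma'$

$$
|S|\mathcal L\le\int_{X\in S}(-X_t)\,dm\,dt\le\int_{X\in S}\frac{\frac14-(u-\frac12)^2}b\,d\mathfrak a.\tag{4.13}
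$$

The same inequality holds for any measurable set of cohorts, with $\mathcal L$ replaced by its part in that set.

Taking $S=\Sigma$ and using (4.10), we get $\int_{X\in\Sigma}(u-\frac12)^2d\mathfrak a\le C\delta\varepsilon T$. Now $dm\,dt=(u/b)\,d\mathfrak a$, and $|X_t+\frac12|\le|u-\frac12|+2\delta^4$ in $\Sigma$. The Cauchy-Schwarz inequality gives

$$
\int_{X\in\Sigma}\big|X_t+\tfrac12\big|\,dm\,dt\le C\sqrt\delta\,\varepsilon T.
$$

Call a cohort *regular* if $\int_{X\in\Sigma}|z_s-\frac12|\,ds\le\eta$. The other cohorts have mass at most $C\sqrt\delta\,T$.

Consider a regular cohort that lies in $\Sigma'$ at fast time $s$. It has never reached the far end of $\Sigma$, since returning would contribute at least $2\eta$ to the integral. Its total time in $z>0$ is therefore at most $s_0+4\eta$. It has also been in $z\ge\eta$ throughout the last $s_0-4\eta$ units of time.

Its history $J^1(X)$ thus differs from a step at time $s-s_0$ by at most $\delta$, on a set of measure at most $12\eta$. Lemmas 1 and 3 give $\nu\ge r_++\theta\delta/2$. By (4.10), regular cohorts in $\Sigma'$ satisfy

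$$
\frac1b\le\frac{1-c\delta}{b_1}.
$$

Let $\mathfrak a_1$ and $\mathfrak a_2$ be the $\mathfrak a$-measures of the regular and irregular parts of $\{X\in\Sigma'\}$, divided by $|\Sigma'|T$. Then $\mathfrak a_1+\mathfrak a_2\le1$. Applying (4.13) to the regular cohorts gives $\mathcal L-C\sqrt\delta\,T\le q\,\mathfrak a_1$, and hence $\mathfrak a_2\le C\sqrt\delta$. Applying it to all cohorts gives

$$
\mathcal L\le q\big[(1-c\delta)\mathfrak a_1+(1+C\delta)\mathfrak a_2\big]\le q\big(1-c\delta+C\delta^{3/2}\big).
$$

This proves (4.12). For a fixed small $\delta$, (4.11) and (4.12) yield (4.9). $\square$

**Corollary 1.** *With the data of Theorem 4, consider a deterministic method that approximates the weight distribution $H(T)$ of a variational solution and accesses the input only through point values. Suppose that, for a given $\varepsilon$, its $L^1$ error is below $e_0$ for every smooth monotone $J$ with values in $[J_-,J_+]$.*

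*(i) If it samples on a uniform grid with $\Delta w\le|\mathcal X|$, then $\Delta w\le C\sqrt\varepsilon$.*

*(ii) If it chooses at most $n$ samples adaptively, then $n\ge\frac12\log_2(1/\varepsilon)-C$.*

*Proof:* A grid leaves an open subinterval of $\mathcal X$ of length $\Delta w/2$ without samples. Adaptive queries can be answered with $J_+$ or $J_-$ so as to keep at least half of the undecided interval each time. This leaves an interval of length $2^{-n}|\mathcal X|$.

If the remaining length $\ell$ satisfies $\varepsilon\le c_1\ell^2$, the method returns the same output for $J^1$ and $J^2$. But (4.9) gives $\|H^1(T)-H^2(T)\|_{L^1}\ge2e_0$, a contradiction. $\square$

Since (4.9) holds on an interval, the two solutions also differ by at least $e_0|\mathcal Y|$ in the Wasserstein distance $W_1$. The obstruction therefore persists in the weak topology.

## 5 Conclusion

For weakly coupled inhibitory networks, the quasi-steady closure behind the AP schemes is valid for continuous inputs and can fail at a single jump. With small noise, the two schemes of [2] then misplace almost all of the mass. At every noise level, including the values $a=1$, $V_R=1$, $V_F=2$ used in [2], no scheme based on grid values of the input is uniformly accurate over $\varepsilon$ and over smooth monotone inputs with a suitable fixed range. A uniform error estimate must involve the modulus of continuity of the input, or the method must be given information about the transition layer.

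Several questions remain open. We have bounded the flux through a jump, but have not identified the exact interface condition in the limit. We have not proved uniqueness of solutions or treated strong recurrent coupling. For general noise, the constant $e_0$ is small and has not been optimized. Finally, the layer has width $O(\varepsilon)$, which suggests that the necessary condition $\Delta w\le C\sqrt\varepsilon$ can be sharpened to $\Delta w\le C\varepsilon$.
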